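# Limits of Adaptive-Structure Message Passing: Oscillation and PSPACE-Hardness at Arbitrarily Small Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing with adaptive structure (ASMP), the propagation scheme of the ASGNN model, updates node features and edge weights in turn. It was published with a guarantee of convergence for small step sizes. In this work, we show that the guarantee is false and that smaller steps cannot restore it. For all nonnegative hyperparameters with $\lambda>0$ and $\mu_1<2\gamma$, we construct a connected undirected graph and an open set of features on which ASMP oscillates forever. One instance defeats all small constant step sizes and all small nonincreasing schedules with divergent sums. Our construction makes ASMP simulate threshold networks, so at small constant step sizes it is PSPACE-hard to decide whether ASMP converges. At such step sizes, with $\mu_1>0$, we obtain three further results. ASMP converges linearly if the squared feature norm is below a constant multiple of the minimum degree, and this condition is tight up to the constant. Above it, a convergent run on $N$ nodes can need $2^{\Omega(N)}$ layers, and a constant number of edge edits can substantially change a constant fraction of the outputs.

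## 1 Introduction

Many graph neural networks (GNNs) can be read as iterative algorithms for denoising a graph signal (Ma et al., 2021; Yang et al., 2021). This reading is useful because it predicts what a deep model does. For example, the layers of APPNP (Klicpera et al., 2019) converge geometrically, and the influence of an edge decays geometrically with distance.

To resist attacks on the graph, Zhang et al. (2022) let the edge weights evolve together with the features. Their scheme, ASMP, underlies the ASGNN architecture. Their Theorem 4 states that ASMP converges to a stationary point of a joint objective if the features stay bounded, the learned degrees stay away from zero, and the step sizes are small. The permitted structure step shrinks like $N^{-7/2}$, and the authors regard it as conservative. This raises the question of how far the theorem can be improved.

There is a gap in its proof. The feature update uses $2\mathbf L_{\rm rw}\mathbf H$ as the gradient of $\mathrm{Tr}(\mathbf H^\top\mathbf L_{\rm rw}\mathbf H)$, whereas the gradient is $(\mathbf L_{\rm rw}+\mathbf L_{\rm rw}^\top)\mathbf H$. This does not settle the behavior of ASMP. The feature update is still a contraction for each fixed graph, and the structure update is still a proximal gradient step. One could therefore expect convergence with smaller steps, or descent on a different objective.

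In this work, we exclude both possibilities and identify a condition that does give convergence. Throughout, the hyperparameters are nonnegative, with $\lambda>0$ and $\mu_1<2\gamma$. Our contributions are as follows.

- We construct instances on which ASMP oscillates under every admissible step-size schedule (Assumption 2). They meet the assumptions of the published theorem and survive small perturbations of the features.
- For $\mu_1>0$ and constant steps in a range independent of $N$, we prove linear convergence when the squared feature norm is at most a constant times the minimum degree. The oscillating instances show that only the constant can be improved.
- For admissible constant steps, we prove that deciding convergence is PSPACE-hard, as is predicting a limiting label on convergent instances. For $\mu_1>0$, we also obtain an exponential depth lower bound and a constant-budget attack with global effect, both on bounded-degree graphs.

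These are worst-case results with large constants. They do not contradict the experiments reported for ASGNN. Related work is discussed in Appendix A.

## 2 Preliminaries and Background

Graphs are undirected and unweighted, with a self-loop at each of their $N$ nodes. The adjacency matrix is $\mathbf A$, the degree of node $i$ is $\delta_i=\sum_jA_{ij}$, and $\delta=\min_i\delta_i$. For $\mathbf H\in\mathbb R^{N\times M}$ with rows $\mathbf h_i$, let $\|\mathbf H\|=\max_i\|\mathbf h_i\|_2$. A learned graph $\mathbf S\in[0,1]^{N\times N}$ has degrees $d_i=\sum_jS_{ij}$, normalized weights $P_{ij}=S_{ij}/d_i$, and Laplacian $\mathbf L_{\rm rw}=\mathbf I-\mathbf P$. The superscript $k$ denotes the layer, and $\mathrm{clip}$ is the projection onto $[0,1]$.

### 2.1 ASMP as Joint Denoising

ASMP is motivated by the objective
$$\|\mathbf H-\mathbf X\|_{\rm F}^2+\lambda\mathrm{Tr}(\mathbf H^\top\mathbf L_{\rm rw}\mathbf H)+\gamma\|\mathbf S-\mathbf A\|_{\rm F}^2+\mu_1\|\mathbf S\|_1+\mu_2\|\mathbf S\|_{\rm F}^2 .$$
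We allow the step sizes $\eta_{1,k},\eta_{2,k}$ to depend on the layer, and write
$$\alpha=\frac{\lambda}{1+\lambda},\qquad \tau_k=2(1+\lambda)\eta_{1,k},\qquad \kappa=\gamma+\mu_2,\qquad a=\frac{2\gamma-\mu_1}{2\kappa}.$$
Starting from $\mathbf H^0=\mathbf X$ and $\mathbf S^0=\mathbf A$, the published updates are
$$\mathbf H^{k+1}=(1-\tau_k)\mathbf H^k+\tau_k\big((1-\alpha)\mathbf X+\alpha\mathbf P^k\mathbf H^k\big),\tag{1}$$
$$S^{k+1}_{ij}=\mathrm{clip}\Big((1-2\kappa\eta_{2,k})S^k_{ij}+\eta_{2,k}\big(2\gamma A_{ij}-\mu_1+G^k_{ij}\big)\Big),\tag{2}$$
where
$$G^k_{ij}=\frac{\lambda}{d_i^k}\Big\langle\mathbf h_i^{k+1},\ \mathbf h_j^{k+1}-\sum_lP^k_{il}\mathbf h_l^{k+1}\Big\rangle .$$
Note that $\sum_jS^k_{ij}G^k_{ij}=0$.

Theorem 4 of Zhang et al. (2022) assumes $\|\mathbf H^k\|\le B$, $d_i^k\ge c>0$, and constant steps with
$$\eta_1<\frac1{1+2\lambda},\qquad \eta_2<\frac1{\kappa+(1+N^{3/2}/c)\lambda N^2B^2/c^2}.\tag{3}$$
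It asserts convergence, with a rate bound that implies
$$\inf_k\big(\|\mathbf H^{k+1}-\mathbf H^k\|_{\rm F}^2+\|\mathbf S^{k+1}-\mathbf S^k\|_{\rm F}^2\big)=0.\tag{4}$$

### 2.2 Threshold Networks with Inertia

A *network* has $n$ gates. Gate $g$ has a bias $b_g\in[-2,2]$ and at most three distinct inputs $g'\ne g$, with weights $w_{gg'}\in[-1,1]$. Each gate is an input of at most three gates. An input is *live* unless we declare it cut.

Fix $\beta=1/100$. In a *run* with parameters $(\nu,C_0)$, each gate $g$ has finitely many units $i$, with variables $z_i^k,y_i^k,p_i^k\in[0,1]$. Their averages over the gate are $z_g^k,y_g^k,p_g^k$. The *field* of the gate is
$$\phi_g^k=b_g+\sum_{g'\text{ live}}w_{gg'}p_{g'}^k .$$
There are a starting layer $K_0$ and sequences $\theta_k,\sigma_k\in(0,1]$ with infinite sums, such that every unit satisfies the following conditions with the field of its gate.

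- **(R1)** $y^{k+1}=(1-\theta_k)y^k+\theta_kz^k$ and $p^{k+1}=(1-\theta_k)p^k+\theta_ky^k$.
- **(R2)** Each variable changes by at most $\nu$ per layer, and is at most $\beta$ for $k\le K_0$.
- **(R3)** Let $k\ge K_0$. If $\phi^k\ge\nu$, then $z^{k+1}-z^k\ge\sigma_k(1-\nu-z^k)$. If $\phi^k\le-\nu$, then $z^{k+1}-z^k\le\sigma_k(\nu-z^k)$.
- **(R4)** For $k\ge K_0$, $|z^{k+1}-z^k|\le C_0\sigma_k\max\{1,|\phi^k|/\nu\}$.

The averages satisfy the same conditions. No relation between $\theta_k$ and $\sigma_k$ is assumed. A gate is *driven to* $1$ if $\phi\ge\nu$, and *driven to* $0$ if $\phi\le-\nu$. It *holds* $v\in\{0,1\}$ if all variables of all its units are within $\beta$ of $v$.

## 3 The Proposed Construction

In this section, we first explain how node degrees control the adaptivity of ASMP. We then use this principle to embed a network in a graph. Finally, we derive oscillation and hardness.

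### 3.1 A Design Principle Based on Node Degrees

**Assumption 1.** The hyperparameters satisfy $\lambda>0$, $\mu_2\ge0$, and $0\le\mu_1<2\gamma$.

The last inequality is needed for convergence with positive degrees. At a fixed point, Eq. (2) gives $2\kappa\sum_jS_{ij}^2\le\sum_j(2\gamma A_{ij}-\mu_1)S_{ij}$, which is impossible for a nonzero row if $\mu_1\ge2\gamma>0$.

Fix any $\bar\eta_1\in[\frac1{2+2\lambda},\frac1{1+2\lambda})$. It may be arbitrarily close to the bound in Eq. (3). Put
$$\bar\tau=2(1+\lambda)\bar\eta_1,\qquad Q=\frac{\bar\tau}{2-(1+\alpha)\bar\tau}\ge\frac1{1-\alpha}.$$
Unless stated otherwise, constants depend only on the hyperparameters and $\bar\eta_1$.

**Assumption 2.** The sequence $\eta_{1,k}\in(0,\bar\eta_1]$ is nonincreasing, $\eta_{2,k}\in(0,\bar\eta_2]$, and both sequences have infinite sums. The bound $\bar\eta_2$ is given in Theorem 4 and does not depend on the graph.

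The feature term $G_{ij}$ has size at most $2\lambda\|\mathbf H\|^2/d_i$. A node whose degree is much larger than $\|\mathbf X\|^2$ therefore keeps almost uniform weights. If every node is of this kind, ASMP converges.

**Theorem 3.** *Under Assumption 1, let the steps be constant, with $\eta_1\le\bar\eta_1$ and $\eta_2\le1/(2\kappa)$. Suppose that $\mu_1>0$ and*
$$\frac{\lambda Q^2\|\mathbf X\|^2}{\delta}\le\min\Big\{\frac{a\mu_1}4,\ \frac{\kappa a^2}{152\,Q}\Big\}.$$
*Then $d_i^k\ge a\delta_i/2$ for all $i,k$, and ASMP converges linearly to a fixed point, with ratio $1-\min\{\tau/(2Q),\kappa\eta_2\}$.*

*Proof.* See Appendix B. ∎

Our construction combines nodes of this kind, which transmit signals linearly, with nodes of smaller degree, which choose among their neighbors.

### 3.2 Embedding a Network in a Graph

Each gate $g$ is represented by a class $V_g$ of *switches*. A switch chooses between two classes of *ports*, $O_g^0$ and $O_g^1$. The port $O_g^1$ receives weak signals from the inputs of $g$, and the switch reads them through a large *query* in its own feature. Auxiliary *pools* and *dummies* keep the ports stable and cancel the queries. A third port $O_g^*$ carries most of the weight while unwanted edges are being removed.

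Let $1/\varepsilon$, $r\ge\varepsilon^{-10}$ and $m\ge2r/\varepsilon$ be integers, and put
$$L=\varepsilon^{-4},\qquad R=\varepsilon^{-5},\qquad \psi_*=\frac{1-\alpha}{1+\alpha},\qquad\Lambda=\lceil6/\psi_*^2\rceil .$$
Choose unit vectors $\mathbf e,\mathbf u_g,\mathbf f_g$ such that $\mathbf e$ is orthogonal to the others, and the others have pairwise inner products at most $\varepsilon^4$ in absolute value. The query of gate $g$ is
$$\mathbf q_g=\Lambda\mathbf u_g+\sum_{g'\text{ input of }g}w_{gg'}\mathbf f_{g'}+\alpha^2\varepsilon^3b_g\mathbf f_g .$$

The gate has five *slots*. Let $\mathbf q_{g,0}=\mathbf q_g$. For $s=1,2,3$, let $\mathbf q_{g,s}$ be the query of the $s$-th input, or zero if there is none. Choose $\mathbf q_{g,4}$ so that $\sum_{s=0}^4\mathbf q_{g,s}=\mathbf 0$. The node classes are as follows, where $t\in\{0,1,*\}$ and $[t=1]$ is an indicator.

| Class | Size | Row of $\tilde{\mathbf X}$ |
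|---|---|---|
| Switches $V_g$ | $m$ | $R\mathbf e+L\mathbf q_g$ |
| Dummies $D_g^{t,s}$, $0\le s\le4$ | $m$ | $R\mathbf e+L\mathbf q_{g,s}$ |
| Port $O_g^0$ | $200r$ | $2R\mathbf e+\mathbf u_g$ |
| Port $O_g^1$ | $r$ | $2R\mathbf e+\mathbf u_g+\mathbf f_g$ |
| Port $O_g^*$ | $r/\varepsilon$ | $2R\mathbf e+\mathbf u_g/2$ |
| Pool $Z_g^t$ | $(\varepsilon^{-3}-5)m$ | $2R\mathbf e+[t=1]\mathbf f_g$ |

To *join* two classes means to insert all edges between them. Apart from self-loops, the graph has the following edges.

1. Each pool $Z_g^t$ is a clique. It is joined to $O_g^t$ and to the five classes $D_g^{t,s}$.
2. Each port $O_g^t$ is joined to one class for each slot. This class is $V_g$ for slot $0$ and $D_g^{t,s}$ for slot $s\ge1$, with one exception: if $t=1$ and the $s$-th input $g'$ is live, it is $V_{g'}$.

For small $\varepsilon$, switches have degree in $[r/\varepsilon,2r/\varepsilon]$, and all other nodes have degree at least $m$.

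Finally, let $T$ be the power of two for which
$$\Gamma:=\lambda T^2L/r\in[8\kappa\varepsilon^{-5},32\kappa\varepsilon^{-5}).$$
The input features will be close to $T\tilde{\mathbf X}$, with $\|\mathbf X\|\le3TR$. Hence $\|\mathbf X\|^2/\delta$ is bounded independently of $r$, $m$ and the network.

**Theorem 4.** *Under Assumption 1, there is a constant $C_0\ge1$ with the following property. Let $\nu\in(0,\beta/2]$, let $\varepsilon$ be sufficiently small in terms of $\nu$, and put $\bar\eta_2=\varepsilon^{14}/(32\kappa)$. For each $r\ge\varepsilon^{-10}$ there are $m_0$ and $\varrho>0$, independent of the network, for which the following holds. Let $m\ge m_0$ if $\mu_1>0$, and $m\ge m_0n$ if $\mu_1=0$. If $\|\mathbf X-T\tilde{\mathbf X}\|\le\varrho$ and Assumption 2 holds, then:*

1. *$\|\mathbf H^k\|\le Q\|\mathbf X\|$ and $d_i^k\ge a^2r/4$ for all $i,k$.*
2. *The numbers $z_i^k=\sum_{j\in O_g^1}P_{ij}^k$, for $i\in V_g$, extend to a run with parameters $(\nu,C_0)$. Here $\theta_k=\min\{\tau_k,1\}$ and $\sigma_k$ is proportional to $\eta_{2,k}$. Neither $\sigma_k$ nor $K_0$ depends on the network. For $k\ge K_0$, row $i$ of $\mathbf S^k$ is supported on $O_g^0\cup O_g^1$.*
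3. *Let $\mathbf f_g'$ be the projection of $\mathbf f_g$ onto $\mathbf q_g^\perp$. Then $|\langle\mathbf f_g',\mathbf h_i^k\rangle/(\alpha T)-y_i^k|\le\beta$ for all $i\in V_g$ and all $k$.*
4. *If the steps are constant and each gate is eventually always driven to one value, then ASMP converges.*

*Proof.* See Appendix C. ∎

We give $i\in V_g$ the *label* $1$ if $\langle\mathbf f_g',\mathbf h_i\rangle>\alpha T/2$, and the label $0$ otherwise. By part 3, this affine classifier returns $v$, with a margin, whenever $g$ holds $v$.

### 3.3 Oscillation and Hardness

From now on, we fix $\nu=10^{-7}/C_0$ and a corresponding $\varepsilon$. Thus $\bar\eta_2$ is a constant.

**Theorem 5.** *Under Assumption 1, there is a constant $C$ such that, for arbitrarily large $\delta$, there are a connected graph of minimum degree $\delta$ and a nonempty open set of features with $\|\mathbf X\|^2\le C\delta$ having the following properties. For all these features and all steps satisfying Assumption 2:*

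1. *The features stay bounded and the learned degrees stay bounded away from zero.*
2. *Neither $\mathbf H^k$ nor $\mathbf S^k$ converges. There are a node and two disjoint node sets such that the node places at least 99% of its normalized weight on each set infinitely often. Its label also changes infinitely often.*
3. *If the steps are constant, the infimum in Eq. (4) is positive.*

*Moreover, on these instances the bound on $\eta_2$ in Eq. (3) is below $\bar\eta_2$.*

*Proof.* See Appendix D. ∎

**Remark 6 (Limits of any repair).** The instance is chosen before the schedule, so even an instance-dependent upper bound on the steps cannot guarantee convergence. Nor can a different objective. If a continuous function strictly decreased under ASMP at every non-fixed state with positive degrees, then every limit point of our orbit would be fixed, contrary to part 3. Finally, Theorem 5 shows that the condition of Theorem 3 cannot be relaxed by more than a constant factor.

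One might still hope for an efficiently checkable description of the convergent instances. The next result excludes this unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 7.** *Under Assumption 1, fix constant steps satisfying Assumption 2. Consider inputs with rational features, $M=O(\log N)$ and $\|\mathbf X\|^2=O(\delta)$, on which the learned degrees stay bounded away from zero.*

1. *Deciding whether ASMP converges is PSPACE-hard.*
2. *Given a node and an affine classifier, finding the limiting label is PSPACE-hard, even if ASMP is promised to converge.*
3. *If $\mu_1>0$, both statements hold on bounded-degree graphs. For infinitely many $N$, there is also a convergent bounded-degree instance in which a label differs from its limit throughout the first $2^{\Omega(N)}$ layers.*

*Proof.* See Appendix E. ∎

## 4 Behavior Under Adversarial Attack

In this section, we compare adaptive and fixed propagation under a small attack. With $\mathbf S$ frozen at $\mathbf A$, Eq. (1) is APPNP with random walk normalization, and its limit is $(1-\alpha)\sum_{l\ge0}\alpha^l\mathbf P^l\mathbf X$. A node at distance greater than $l$ from all edited edges changes by at most $2\alpha^l\|\mathbf X\|$. On a bounded-degree graph, a constant number of edits therefore moves only $O(1)$ outputs by a fixed fraction of $\|\mathbf X\|$. Adaptive structure loses this property.

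**Theorem 8.** *Under Assumption 1 with $\mu_1>0$, fix constant steps satisfying Assumption 2. There is a constant $C$, which may also depend on the steps, such that the following exist for infinitely many $N$: features $\mathbf X\neq\mathbf 0$ and two connected graphs of maximum degree at most $C$ that differ in at most $C$ edges. ASMP converges on both graphs. At every layer $k\ge C\log N$, the two outputs differ by at least $\|\mathbf X\|/C$ on at least $N/C$ nodes.*

*Proof.* Take a source gate with field $1/2$ and a complete binary tree of gates with fields $p_{\rm parent}-1/2$, where the parent of the root is the source. Make the root an input of the source with weight zero, to ensure connectivity. Use $r=\varepsilon^{-10}$ and $m=m_0$. The second graph is obtained by cutting the input of the root. This changes $2rm$ edges and no features.

By Lemma 14 in Appendix D, each level of the first tree comes to hold $1$ within $O(1)$ layers of the previous level. In the second network, the root has field $-1/2$, so every tree gate always holds $0$. Theorem 4 gives convergence in both cases, and a difference of at least $\alpha T/2=\Omega(\|\mathbf X\|)$ at every switch of the tree. These switches are a constant fraction of the nodes. ∎

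## 5 Conclusion

In this work, we have shown that small step sizes do not guarantee the convergence of ASMP. For fixed hyperparameters satisfying Assumption 1 with $\mu_1>0$, a small ratio $\|\mathbf X\|^2/\delta$ does guarantee it, while a larger constant ratio already permits oscillation and polynomial-space computation. The two constants are far apart. Closing this gap remains open, as do the cases of negative $\lambda$ and of large learned step sizes.

## Appendix A. Related Work on Dynamics with Adaptive Graphs

Zhang et al. (2022) appeal to the alternating descent theory of Bolte et al. (2014), which requires true partial gradients. Yang et al. (2021) prove descent for a different scheme that reweights the existing edges symmetrically. Our examples concern ASMP as published and do not affect those results. Contraction is a standard route to convergence of recurrent GNNs (Gu et al., 2020), and Theorem 3 follows that route.

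Averaging over a state-dependent graph is known to allow complicated behavior. Nearest-neighbor opinion games can lack pure equilibria (Bhawalkar et al., 2013), and diffusive influence systems can simulate general computation when their communication rules are suitably designed (Chazelle, 2015). A transition from contraction to intractability also occurs in performative prediction (Anagnostides et al., 2026).

The closest precedent for our hardness argument is Šíma and Orponen (2003), who simulate polynomial-space computation in continuous-time Hopfield networks. We take from that work the idea of using a clock to make an analog network follow a discrete computation. Ring oscillators and two-register latches are standard circuit designs. What is new here is their realization by the fixed rule of ASMP, from its prescribed initialization and uniformly in the two step sizes. We know of no earlier oscillating instance or hardness result for ASMP.

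## Appendix B. Proof of Theorem 3 (Convergence at High Degree)

We prove three lemmas, which are also used in Appendix C. Considering $\tau\le1$ and $\tau>1$ separately gives
$$|1-\tau|+\alpha\tau\le1-\tau/Q\qquad(0<\tau\le\bar\tau).\tag{5}$$

**Lemma 9.** *Let $\mathbf Y^{k+1}=(1-\tau_k)\mathbf Y^k+\tau_k(\alpha\mathbf M^k\mathbf Y^k+\mathbf U^k)$, where each $\mathbf M^k$ is nonnegative with row sums at most one. If $\|\mathbf Y^0\|\le u$ and $\|\mathbf U^k\|\le u$ for all $k$, then $\|\mathbf Y^k\|\le Qu$.*

*Proof.* By Eq. (5), the induction step is $(1-\tau_k/Q)Qu+\tau_ku=Qu$. ∎

In particular, $\|\mathbf H^k\|\le Q\|\mathbf X\|$ as long as the iteration is defined. We also use the following elementary inequality for nonzero vectors:
$$\Big\|\frac{\mathbf x}{\|\mathbf x\|_1}-\frac{\mathbf x'}{\|\mathbf x'\|_1}\Big\|_1\le\frac{2\|\mathbf x-\mathbf x'\|_1}{\|\mathbf x'\|_1}.\tag{6}$$

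**Lemma 10.** *Suppose $2\kappa\eta_{2,k}\le1$ and $\|\mathbf H^k\|\le B$. Put $e_i=2\lambda B^2/(\kappa a\delta_i)$. Let $J_i$ be the neighborhood of $i$ if $2\kappa e_i\le\mu_1$, and the set of all nodes otherwise. Suppose $|J_i|e_i\le a\delta_i/2$. Then, as long as the iteration is defined, row $i$ is supported on $J_i$, and*
$$d_i^k\ge\frac{a\delta_i}2,\qquad\Big\|\mathbf P^k_{i,:}-\frac{\mathbf A_{i,:}}{\delta_i}\Big\|_1\le\frac{2|J_i|e_i}{a\delta_i}.$$

*Proof.* Let $s_0=1$ and $s_{k+1}=s_k+2\kappa\eta_{2,k}(a-s_k)$, so $s_k\in[a,1]$. We show inductively that the row is supported on $J_i$ and $|S_{ij}^k-s_kA_{ij}|\le e_i$.

These properties give $d_i^k\ge a\delta_i/2$, and hence $|G_{ij}^k|\le2\kappa e_i$. On an edge, the next error is at most $(1-2\kappa\eta_{2,k})e_i+2\kappa\eta_{2,k}e_i=e_i$. On a non-edge,
$$S_{ij}^{k+1}\le\big((1-2\kappa\eta_{2,k})S_{ij}^k+\eta_{2,k}(2\kappa e_i-\mu_1)\big)_+ .$$
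This is at most $e_i$, and it stays zero if $2\kappa e_i\le\mu_1$. Eq. (6) gives the last claim. ∎

**Lemma 11.** *Let the steps be constant, with $\eta_1\le\bar\eta_1$ and $2\kappa\eta_2\le1$. Suppose that from some layer on, $\|\mathbf H^k\|\le B$ and every row $i$ is supported on a fixed set $J_i$, with $d_i^k\ge c_i$. Suppose that the features on $J_i$ then have diameter at most $D_i>0$, where*
$$\lambda BD_i|J_i|/c_i^2\le\kappa/(19Q).$$
*Then ASMP converges linearly with ratio $1-\min\{\tau/(2Q),\kappa\eta_2\}$.*

*Proof.* Define
$$u_k=\|\mathbf H^{k+1}-\mathbf H^k\|,\qquad v_k=\max_{i,j}\frac{D_i|J_i|}{c_i}|S_{ij}^{k+1}-S_{ij}^k|.$$
The rows of $\mathbf P^{k+1}-\mathbf P^k$ sum to zero. By Eq. (6), replacing $\mathbf P^k$ by $\mathbf P^{k+1}$ therefore changes each weighted mean of the features by at most $2v_k$. Thus
$$u_{k+1}\le(1-\tau/Q)u_k+2\tau v_k .$$
For $j\in J_i$, change the features, the degree and the normalized weights in $G_{ij}^k$ one at a time. This gives
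$$|G_{ij}^{k+1}-G_{ij}^k|\le\frac{\lambda B}{c_i}(4u_{k+1}+v_k+2v_k).$$
Since clipping is nonexpansive,
$$v_{k+1}\le(1-2\kappa\eta_2)v_k+\frac{\kappa\eta_2}{19Q}(4u_{k+1}+3v_k).$$
With $W_k=\max\{u_k,4Qv_k\}$, we obtain $u_{k+1}\le(1-\tau/(2Q))W_k$, and then $4Qv_{k+1}\le(1-\kappa\eta_2)W_k$. The increments therefore decay geometrically. ∎

To prove Theorem 3, take $B=Q\|\mathbf X\|$, or a sufficiently small $B>0$ if $\mathbf X=\mathbf 0$. Lemma 10 applies to every node, with $|J_i|=\delta_i$. Lemma 11 then applies with $c_i=a\delta_i/2$ and $D_i=2B$, because $8\lambda B^2/(a^2\delta_i)\le\kappa/(19Q)$. The limit is fixed by continuity. ∎

## Appendix C. Proof of Theorem 4 (Simulation by ASMP)

In this section, we first replace the high-degree rows by ideal ones. We then compute the scores seen by a switch, control its row, and verify the definition of a run.

The constants in $O(\cdot)$ depend only on the hyperparameters and $\bar\eta_1$, and in particular not on $\nu$ or $\varepsilon$. We choose $\varepsilon$ after $\nu$. Given $r$, we then choose a small accuracy $\xi\le\varepsilon$, put $\varrho=T\xi/(2Q)$, and choose $m_0$ last. By Lemma 9, the features are bounded by $B=3QTR$. All estimates apply as long as the degrees are positive, and Lemma 13 closes this induction.

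### C.1 On the High-Degree Nodes

Define $\tilde{\mathbf P}^k$ as follows.

- A switch keeps its actual row of $\mathbf P^k$.
- A dummy is uniform on its pool.
- A pool or port node puts mass $1-5\varepsilon^3$ on its pool, and mass $\varepsilon^3$ on each of the five switch or dummy classes joined to it. The mass is uniform within each class.

Apply Lemma 10 to the non-switch nodes. If $\mu_1>0$ and $m_0$ is large, then $|J_i|=\delta_i\ge m$. If $\mu_1=0$, then $|J_i|=N=O(\varepsilon^{-3}nm)$. In both cases,
$$|J_i|B^2/\delta_i^2\to0\quad\text{as }m_0\to\infty.\tag{7}$$
Also, $\mathbf A_{i,:}/\delta_i$ differs from the ideal row by $O(r/(\varepsilon m))$ in $\ell_1$. Hence the rows of $\mathbf P^k-\tilde{\mathbf P}^k$ are uniformly small in $\ell_1$.

Let $\tilde{\mathbf H}^k$ solve Eq. (1) with $\tilde{\mathbf P}^k$ and $\tilde{\mathbf X}$. Applied to the difference of the two recursions, Lemma 9 gives, for large $m_0$,
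$$\|\mathbf H^k/T-\tilde{\mathbf H}^k\|\le\xi.\tag{8}$$
The rows of $\tilde{\mathbf H}^k$ are constant on every class other than the switch classes.

### C.2 On the Scores

For a sequence $v$, define the filter $\mathcal Fv$ by
$$(\mathcal Fv)^0=0,\qquad(\mathcal Fv)^{k+1}=(1-\tau_k)(\mathcal Fv)^k+\tau_kv^k.$$
By Lemma 9, it enlarges uniform bounds by a factor of at most $Q$.

For a switch $i\in V_g$, put $J=O_g^0\cup O_g^1$, and call the nodes outside $J\cup O_g^*$ *stray*. The *scores* in update $k$ are
$$\pi_j=\langle\tilde{\mathbf h}_i^{k+1},\tilde{\mathbf h}_j^{k+1}\rangle/L.$$
Write $\pi_{(0)},\pi_{(1)},\pi_{(*)}$ for their values on the three ports of $g$. Also put
$$\psi_k=1-\alpha+\alpha\prod_{l<k}(1-\tau_l).$$
Since $\bar\tau-1<\psi_*$, the product lies in $[-\psi_*,1]$, and so $\psi_k\in[\psi_*,1]$.

**Lemma 12.** *Suppose that at all layers up to $k$, every switch $i$ has $P_{ii}\le2\varepsilon/r$, and its remaining stray mass is at most $6\varepsilon$ and lies on ports. Then, in update $k$,*
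$$\Delta:=\pi_{(1)}-\pi_{(0)}=\alpha^2\psi_{k+1}\varepsilon^3\Big(b_g+\sum_{g'\text{ live}}w_{gg'}(\mathcal F^2z_{g'})^{k+1}+O(\varepsilon)\Big).\tag{9}$$
*Moreover, $\pi_{(0)},\pi_{(1)}\ge\pi_{(*)}+1$, and $\pi_j\le\pi_{(*)}-1$ for stray $j$. Scores of ports differ by $O(1)$, and all scores differ by $O(R^2/L)$.*

*Proof.* We subtract a background trajectory. Let $R_0^+=2R$, $R_0^-=R$, and
$$R_{k+1}^+=(1-\tau_k)R_k^++\tau_k\big(2(1-\alpha)R+\alpha R_k^+-5\alpha\varepsilon^3(R_k^+-R_k^-)\big),$$
$$R_{k+1}^-=(1-\tau_k)R_k^-+\tau_k\big((1-\alpha)R+\alpha R_k^+\big).$$
Lemma 9 first gives $R_k^\pm=O(R)$, and then
$$R_k^+=2R+O(\varepsilon^3R),\qquad R_k^-=(2-\psi_k)R+O(\varepsilon^3R).\tag{10}$$

The background $\bar{\mathbf h}^k$ is $R_k^+\mathbf e+[t=1]\mathbf f_g$ on the pool $Z_g^t$. On the corresponding port, add $\psi_k\mathbf u_g$, or $\psi_k\mathbf u_g/2$ if $t=*$. On a switch or dummy with query $\mathbf q$, it is $R_k^-\mathbf e+\psi_kL\mathbf q$.

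The five slot queries sum to zero. Substitution therefore shows that the residual $\boldsymbol\rho^k=\tilde{\mathbf H}^k-\bar{\mathbf H}^k$ satisfies
$$\boldsymbol\rho^0=\mathbf 0,\qquad\boldsymbol\rho^{k+1}=(1-\tau_k)\boldsymbol\rho^k+\tau_k\alpha(\tilde{\mathbf P}^k\boldsymbol\rho^k+\mathbf U^k).\tag{11}$$
The source is $-5\varepsilon^3[t=1]\mathbf f_g$ on pools and ports, and $[t=1]\mathbf f_g$ on dummies. On a switch $i\in V_g$, the hypothesis and $r\ge R^2$ give
$$\mathbf U_i^k=\sum_jP_{ij}^k\bar{\mathbf h}_j^k-R_k^+\mathbf e=c_i^k\mathbf u_g+z_i^k\mathbf f_g+O(\varepsilon),\qquad\langle\mathbf U_i^k,\mathbf e\rangle=O(1/R),$$
for some $c_i^k\in[0,1]$.

Lemma 9 gives $\boldsymbol\rho=O(1)$, with $\mathbf e$-component $O(1/R)$. Applying it again to the pools and ports alone gives $\boldsymbol\rho=O(\varepsilon^3)$ there. The switch rows of Eq. (11) now give
$$\boldsymbol\rho_i=\alpha(\mathcal Fc_i)\mathbf u_g+\alpha(\mathcal Fz_i)\mathbf f_g+O(\varepsilon).\tag{12}$$

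A pool and its dummies form a closed subsystem of Eq. (11). Their residuals are thus multiples of $\mathbf f_g$, of sizes $O(\varepsilon^3)$ and $O(1)$ respectively. For an input $g'$ of $g$, we have
$$\langle\mathbf q_g,\mathbf f_g\rangle=\alpha^2\varepsilon^3b_g+O(\varepsilon^4),\quad\langle\mathbf q_g,\mathbf f_{g'}\rangle=w_{gg'}+O(\varepsilon^4),\quad\langle\mathbf q_g,\mathbf u_{g'}\rangle=O(\varepsilon^4).$$

Subtract the row of $O_g^0$ from that of $O_g^1$ in Eq. (11), and take the inner product with $\mathbf q_g$. The contribution of $V_g$ cancels. The pools, dummies and sources contribute $O(\varepsilon^6)$. Each live input contributes through Eq. (12), with weight $\varepsilon^3$. Adding the background difference $\mathbf f_g$ gives
$$\langle\mathbf q_g,\tilde{\mathbf h}_{O_g^1}-\tilde{\mathbf h}_{O_g^0}\rangle=\alpha^2\varepsilon^3\Big(b_g+\sum_{g'\text{ live}}w_{gg'}\mathcal F^2z_{g'}+O(\varepsilon)\Big).$$

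For any two pool or port nodes, $\tilde{\mathbf h}_j-\tilde{\mathbf h}_{j'}$ is $O(1)$ and has $\mathbf e$-component $O(1/R)$. With $\psi=\psi_{k+1}$, it follows that
$$\pi_j-\pi_{j'}=\psi\langle\mathbf q_g,\tilde{\mathbf h}_j-\tilde{\mathbf h}_{j'}\rangle+O(\varepsilon^4).$$
This proves Eq. (9).

Up to $O(\varepsilon^3)$, the quantity $\langle\mathbf q_g,\tilde{\mathbf h}_j\rangle$ equals $\Lambda\psi$ on $J$, equals $\Lambda\psi/2$ on $O_g^*$, and lies in $[-1,1]$ on all pools and all other ports. Since $\Lambda\psi^2/2\ge3$, the claimed gaps follow for these nodes. For a switch or dummy $j$,
$$L(\pi_{(*)}-\pi_j)=R_{k+1}^-(R_{k+1}^+-R_{k+1}^-)+O(L^2).$$
By Eq. (10) and $L=\varepsilon R$, this is positive and of order $R^2$. ∎

### C.3 On the Rows of the Switches

Put $\omega_k=\Gamma\eta_{2,k}\le\varepsilon^9$ and $\Sigma_k=\sum_{l<k}\omega_l$. Let $K_0$ be the first layer with $\Sigma_k\ge2\varepsilon^{-2}$.

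Fix a switch, drop its index, and let $\bar\pi=\sum_jP_j^k\pi_j$. If $d^k\ge a^2r/4$, then Eq. (2) reads
$$S_j^{k+1}=\mathrm{clip}(S_j^k+\omega_kF_j),\qquad\Big|F_j-\frac r{d^k}(\pi_j-\bar\pi)\Big|\le\varepsilon^5.\tag{13}$$
Indeed, the regularizers contribute at most $4\kappa/\Gamma\le\varepsilon^5/2$. The error from Eq. (8) is at most $\varepsilon^5/2$ for small $\xi$.

**Lemma 13.** *At every layer $k$, the row of every switch has the following properties.*

- *(a) Entries on non-neighbors vanish, and stray entries are at most $(1-\varepsilon\Sigma_k/5)_+$.*
- *(b) If $\Sigma_k\le5/\varepsilon$, entries on $O_g^*$ are at least $1/2$.*
- *(c) If $k\le K_0$, entries on $J$ are at least $1/2$.*
- *(d) Entries on $O_g^*$ are at most $(1-\varepsilon^2(\Sigma_k-6/\varepsilon))_+$.*
- *(e) Entries within $O_g^0$, or within $O_g^1$, differ by at most $a/8$. Also, $\sum_{j\in J}(S_j^k)^2\ge a^2r/4$.*

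*In particular, $a^2r/4\le d^k\le2r/\varepsilon$, and the row is supported on $J$ for $k\ge K_0$.*

*Proof.* The properties hold at layer $0$. Assume them for all switches up to layer $k$. By (a) and (b), either there is no stray mass or $d\ge r/(2\varepsilon)$. The only stray neighbors are the switch itself and at most $3r$ port nodes, so Lemma 12 applies. In particular, $\Delta=O(\varepsilon^3)$ and
$$|\omega_kF_j|=O(\varepsilon^9R^2/L)\le\varepsilon^2.\tag{14}$$

(a) The bounds on stray mass give $\bar\pi\ge\pi_{(*)}-O(\varepsilon)$. Thus $\pi_j-\bar\pi\le-1/2$ for stray $j$. Since $r/d\ge\varepsilon/2$, we get $F_j\le-\varepsilon/5$.

(b) Suppose $\Sigma_{k+1}\le5/\varepsilon$. In every update so far, $r/d\le2\varepsilon$ and the mass on $J$ is $O(\varepsilon)$. Hence $\bar\pi\le\pi_{(*)}+O(\varepsilon)$, and $F_j\ge-O(\varepsilon^2)$ on $O_g^*$. Each such entry has lost $O(\varepsilon)$ in total.

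(c) On $J$ we always have $\pi_j-\bar\pi\ge-|\Delta|$, so $F_j\ge-O(\varepsilon^3)$. As $\Sigma_{K_0}\le3\varepsilon^{-2}$, the loss up to layer $K_0$ is $O(\varepsilon)$.

(d) The claim is trivial if $\Sigma_{k+1}\le6/\varepsilon$. Otherwise there is no stray mass at layer $k$, and $\bar\pi-\pi_{(*)}$ is at least the mass on $J$. This mass is at least $50\varepsilon$ before $K_0$, and equals one from $K_0$ on. Hence $F_j\le-\varepsilon^2$ on $O_g^*$.

(e) By Eqs. (2) and (8), the absolute difference $x_k$ of two entries in one port satisfies
$$x_{k+1}\le(1-2\kappa\eta_{2,k})x_k+2\eta_{2,k}\lambda BT\xi/d^k .$$
Thus $x_{k+1}\le4\lambda BT\xi/(\kappa a^2r)\le a/8$ for small $\xi$.

The bound on the sum of squares follows from (c) if $k<K_0$. Let $k\ge K_0$, so the row is supported on $J$. If some entry is at least $3a/4$, then by Eq. (14) every entry of its port is at least $a/2$ at the next layer, which suffices. Otherwise no entry is clipped from above. Using $\sum_jS_j^kG_j^k=0$, we get
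$$\sum_{j\in J}S_j^kS_j^{k+1}\ge\sum_{j\in J}(S_j^k)^2+2\kappa\eta_{2,k}\sum_{j\in J}S_j^k(a-S_j^k)\ge\sum_{j\in J}(S_j^k)^2 .$$
By the Cauchy–Schwarz inequality, the sum of squares does not decrease. ∎

Together with Lemmas 9 and 10, this proves part 1 of Theorem 4.

### C.4 On the Run

Define $y_i,p_i$ by (R1), starting at zero. Lemma 13(c) gives $z_i^k\le r/(100r)=\beta$ for $k\le K_0$. The same bound follows for $y_i^k$ and $p_i^k$.

Call a sequence *slow* if its initial value and its increments are $O(\varepsilon)$. By Eqs. (6) and (14), $z_i$ is slow. For a slow sequence $v$, let $x_k=v^k-(\mathcal Fv)^k$. Since $\tau_k$ is nonincreasing,
$$\tau_{k+1}|x_{k+1}|\le|1-\tau_k|\,\tau_k|x_k|+\tau_kO(\varepsilon).$$
Eq. (5) gives $\tau_k|x_k|=O(\varepsilon)$. The increments of $\mathcal Fv$ are $\tau_kx_k$, so $\mathcal Fv$ is slow. It also equals $v+O(\varepsilon)$ wherever $\tau_k\ge1$. The same argument applies with $\theta_k$ in place of $\tau_k$, which proves (R2).

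Up to and including the first layer with $\tau_k<1$, the sequences $\mathcal Fz_i$, $\mathcal F^2z_i$, $y_i$ and $p_i$ all equal $z_i+O(\varepsilon)$. Afterwards, the two filters apply the same convex combinations. Therefore, at all layers,
$$\mathcal Fz_i=y_i+O(\varepsilon),\qquad\mathcal F^2z_i=p_i+O(\varepsilon).$$
The vector $\mathbf f_g'=\mathbf f_g+O(\varepsilon^3)$ is orthogonal to the background of $V_g$. Hence Eqs. (8) and (12) prove part 3. Since $p_i$ is slow, Eq. (9) becomes, for small $\varepsilon$,
$$\Delta=\alpha^2\psi_{k+1}\varepsilon^3(\phi_g^k+\zeta),\qquad|\zeta|\le\nu/2.\tag{15}$$

Now let $k\ge K_0$. Let $W_0,W_1$ be the sums of the row of $\mathbf S^k$ over $O_g^0,O_g^1$, and let $W_0',W_1'$ be their increments. Write $z=z^k$ and $d=d^k\le201r$. Then
$$d^{k+1}(z^{k+1}-z)=(1-z)W_1'-zW_0'.$$
The quantity $\pi_j-\bar\pi$ equals $(1-z)\Delta$ on $O_g^1$ and $-z\Delta$ on $O_g^0$. Eq. (13) therefore gives
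$$|z^{k+1}-z|=O\big(\omega_k(|\Delta|+\varepsilon^5)\big).\tag{16}$$

For $x,S\in[0,1]$, we have $\mathrm{clip}(S+x)-S\ge x(1-S)$ and $S-\mathrm{clip}(S-x)\ge xS$. If $\Delta>0$, these inequalities give
$$d^{k+1}(z^{k+1}-z)\ge\omega_kr\Delta(1-z)\Big[(1-z)\frac{|O_g^1|-W_1}d+z^2\Big]-O(\omega_kr\varepsilon^5).$$
The bracket is at least $402^{-2}$. This is clear if $z\ge1/402$. Otherwise $W_1<r/2$, and its first term is at least $1/804$. We used only $|O_g^1|\ge r$, so the argument also applies to $\Delta<0$ with the ports exchanged.

Set $\sigma_k=c_1\varepsilon^3\nu\omega_k$, where $c_1=\alpha^2\psi_*/402^3$. If $\phi_g^k\ge\nu$, Eq. (15) now yields
$$z^{k+1}-z\ge\sigma_k(1-z)-O(\omega_k\varepsilon^5)\ge\sigma_k(1-\nu-z)$$
for small $\varepsilon$. The case $\phi_g^k\le-\nu$ is symmetric, so (R3) holds. Eqs. (15) and (16) give (R4), with $C_0$ independent of $\nu$ and $\varepsilon$. This proves part 2.

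### C.5 On Convergence

Under the hypothesis of part 4, (R3) shows that each switch eventually keeps at least half of its mass on the port to which its gate is driven. On the other port,
$$F_j\le-|\Delta|/402+\varepsilon^5\le-\varepsilon^5,$$
so those entries vanish from some layer on.

Apply Lemma 11. For a switch, let $J_i$ be the remaining port, $c_i=a^2r/4$, and $D_i=2T\xi$. The required inequality holds for small $\xi$. For the other nodes, take $J_i$ from Lemma 10, $c_i=a\delta_i/2$, and $D_i=2B$. The inequality then follows from Eq. (7). This completes the proof of Theorem 4. ∎

## Appendix D. Proof of Theorem 5 (Oscillation of ASMP)

In this section, we build a clock that works in every run. A gate holds $v$ *tightly* if all variables of its units are within $2\nu$ of $v$. All layers considered are at least $K_0$.

**Lemma 14.** *A gate that holds $v$ and is driven to $v$ still holds $v$ at the next layer, and likewise for holding tightly. Suppose a gate is driven to $v$ throughout three consecutive intervals, on each of which $\sum\sigma_k$ and $\sum\theta_k$ are at least $\log(3/\nu)$. Then it holds $v$ tightly at the end.*

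*Proof.* The first claim follows from (R1) and (R3). For the second, let $v=0$ by symmetry. From the ends of the three intervals onward, we have successively $z\le4\nu/3$, $y\le5\nu/3$, and $p\le2\nu$. ∎

Put $E=6\lceil8C_0\nu^{-1}\log(3/\nu)\rceil$. A *ring* consists of $\ell\ge E+2$ gates with fields
$$\phi_1=\tfrac12-p_\ell-p_{\rm stop},\qquad\phi_g=p_{g-1}-\tfrac12\quad(2\le g\le\ell),$$
where *stop* is another gate of the network.

Extend the indices to all integers by letting gate $j+\ell$ be the complement of gate $j$: each variable $x$ becomes $1-x$, and the field changes sign. Complementation preserves (R1), (R3), (R4) and the increment bound. We then have $\phi_j=p_{j-1}-1/2$, with an extra term $-p_{\rm stop}$ if $j\equiv1$ and $+p_{\rm stop}$ if $j\equiv\ell+1\pmod{2\ell}$.

For $j\ge1$, let $K_j$ be the first layer after $K_{j-1}$ with $p_j\ge1/2+3\nu$. *Tick $j$* is the interval $[K_{j-1},K_j)$. It is *safe* if $j\bmod2\ell\in[\ell+1,2\ell-1]$.

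**Lemma 15.** *Suppose that at each layer of a tick that is not safe, the stop gate has been driven to $0$ at all earlier layers since $K_0$. For as long as this condition holds:*

1. *During tick $j$, gates $j-\ell+2,\dots,j$ are driven to $1$.*
2. *Every tick ends.*
3. *Any gate of the network that is driven to $v$ for $E$ consecutive ticks holds $v$ tightly at their end.*

*Proof.* Call a gate *high* if its averages $z,y,p$ are all at least $1/2+3\nu$. We prove the lemma by induction on $j$, together with the following statement:

> At layer $K_{j-1}$, we have $y_j,p_j\le1/4$, gates $j-\ell+1,\dots,j-1$ are high, and gate $j+1$ holds $0$.

For $j=1$, this follows from (R2).

*The driven gates.* Let $k^*$ be the first layer after $K_{j-1}$ with $y_{j+1}>1/4$, possibly infinite. Up to $k^*$, we have $p_{j-\ell+1}=1-p_{j+1}\ge3/4$. A high gate that is driven to $1$ stays high. By induction on the layer, gates $j-\ell+2,\dots,j$ are therefore driven to $1$ during the tick, up to $k^*$. The stop term does not interfere:

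- In a safe tick, it enters one of these fields with a positive sign.
- In any other tick with $j>E$, it is at most $2\nu$, by part 3 for the earlier ticks.
- If $j\le E$, it is at most $\beta$, and the input of gate $1$, namely gate $0$, has held $1$ from the start.

In the first and third cases, $\phi_{j+1}$ has no stop term. In all cases, $|\phi_{j+1}-(p_j-1/2)|\le2\nu$.

While gate $j$ is driven to $1$, it has the following *ordering property*. For any $x\in(1/4,3/4]$, once one of $z_j,y_j,p_j$ is at least $x$, that variable and those before it in this list stay at least $x$. For $z_j$, this follows from (R3). The other two start below $x$, so by (R1) each can reach $x$ only after its predecessor.

*The next gate cannot move early.* Suppose for contradiction that $k^*$ is finite and $k^*\le K_j$. Put $h=10^4\nu=1/(1000C_0)$. Let $k_1$ be the first layer of the tick with $p_j\ge1/2-3\nu$. Until then, gate $j+1$ is driven to $0$, so it still holds $0$ and $k_1<k^*$. On $[k_1,k^*)$,
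$$|p_j-\tfrac12|\le3\nu,\qquad|\phi_{j+1}|\le5\nu.\tag{17}$$

On this interval, $z_{j+1}$ gains at most $5C_0\sigma_k$ per layer. Meanwhile $z_j$ starts at or above $1/2-3\nu$, and gains at least $\sigma_k/4$ per layer while it is below $1/2+h$. Let $k_2\ge k_1$ be the first layer at which $z_j\ge1/2+h$ or $k=k^*$. The total gain of $z_j$ on $[k_1,k_2]$ is at most $h+4\nu\le2h$. Hence, up to $k_2$,
$$z_{j+1},\,y_{j+1}\le\beta+40C_0h=1/20 .$$
In particular, $k_2<k^*$.

On $[k_2,k^*]$, we have
$$y_j-(\tfrac12-3\nu)\ge h\,(y_{j+1}-\tfrac1{20}).$$
Indeed, this holds at $k_2$. It is preserved by (R1), because the same inequality holds for $z_j$ and $z_{j+1}$.

Let $k_3$ be the first layer after $k_2$ with $y_{j+1}\ge1/10$. By the ordering property, $y_j\ge1/2-3\nu+h/20$ from $k_3$ on. By (R2), $y_{j+1}$ gains at least $1/10$ between $k_3$ and $k^*-1$, so $\sum\theta_k\ge1/10$ over these updates. Thus $p_j$ gains at least $(h/20-6\nu)/10>6\nu$, contradicting Eq. (17).

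*Completing the induction.* Gate $j$ is therefore driven to $1$ throughout the tick, and $K_j$ is finite by Lemma 14. At $K_j$, we have $y_{j+1},p_{j+1}\le1/4$. Gates $j-\ell+2,\dots,j$ are high, the last by the ordering property.

During tick $j$, the variable $p_j$ gains at least $1/4$, so $\sum\theta_k\ge1/4$. For $j\ge2$, the variable $z_j$ gains at least $1/4$ during ticks $j-1$ and $j$. Since $|\phi_j|\le2$, (R4) gives $\sum\sigma_k\ge\nu/(8C_0)$ over these two ticks. Part 3 now follows from Lemma 14 and the choice of $E$.

Finally, gate $j+2-\ell$ holds $1$ at $K_j$. If its index is nonpositive, it has done so from the start. Otherwise it has been driven to $1$ for $\ell-1\ge E$ ticks. Thus gate $j+2$ holds $0$, as required. ∎

It follows that, during tick $j$, a gate $g\in\{1,\dots,\ell\}$
$$\text{holds }1\text{ if }(j-g)\bmod2\ell\in[E,\ell-2],\qquad\text{holds }0\text{ if }(j-g)\bmod2\ell\in[\ell+E,2\ell-2].\tag{18}$$
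It also holds $0$ from the start through tick $g-2$.

To prove Theorem 5, take a ring whose stop gate has constant field $-1/2$. Apply Theorem 4 with $r$ as large as desired. The graph is connected, and $\|\mathbf X\|^2/\delta$ is bounded independently of $r$. Parts 1 and 2 follow from Theorem 4 and Eq. (18).

For constant steps, Lemma 14 bounds the length of every tick. Hence there is a number $k'$ such that a fixed ring switch has both $z_i\le\beta$ and $z_i\ge1-\beta$ within every window of $k'$ layers. One ASMP layer is a Lipschitz map on the compact convex set
$$\{\|\mathbf H\|\le Q\|\mathbf X\|,\ \mathbf S\in[0,1]^{N\times N},\ d_i\ge a^2r/4\text{ for all }i\},$$
which contains the orbit. An arbitrarily short step would force the next $k'$ steps to be arbitrarily short as well, which is impossible. This proves part 3.

Any valid constants in Eq. (3) satisfy $c\le\delta\le2r/\varepsilon$ and $B\ge\|\mathbf X\|\ge TR$. Since $N\ge m$, the bound on $\eta_2$ is below $\bar\eta_2$ once $m$ is large. ∎

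## Appendix E. Proof of Theorem 7 (Hardness of ASMP)

Let $\Phi:\{0,1\}^{n'}\to\{0,1\}^{n'}$ be a Boolean circuit with a designated *halt* coordinate. Put $x_0=0$ and $x_{t+1}=\Phi(x_t)$. We construct a network that computes these states until the halt coordinate first equals $1$.

### E.1 On the Logic Gates

A *literal* is $p_g$ or $1-p_g$. A copy or NOT gate has as its field one literal minus $1/2$. An AND gate uses the sum of two literals minus $3/2$, and a majority gate uses the sum of three literals minus $3/2$. If the values held by some inputs determine the Boolean output, the gate is driven to that output, whatever its other inputs do. Trees of copy gates enforce the fan-out bound.

A *latch* with inputs $\mathsf{enable}$ and $\mathsf{data}$ has four gates:
$$\mathsf{set}=\mathsf{enable}\wedge\mathsf{data},\qquad\mathsf{reset}=\mathsf{enable}\wedge\neg\mathsf{data},$$
$$\mathsf{out}=\mathrm{majority}(\mathsf{set},\neg\mathsf{reset},\mathsf{mem}),\qquad\mathsf{mem}=\mathsf{out}.$$
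It *stores* $v$ if $\mathsf{out}$ and $\mathsf{mem}$ hold $v$. While $\mathsf{set}$ and $\mathsf{reset}$ hold $0$, the stored value persists.

Suppose that, starting from such a state, $\mathsf{data}$ holds $v$ throughout an interval. Then $\mathsf{reset}$ keeps holding $0$ if $v=1$, and $\mathsf{set}$ does so if $v=0$. Consequently, once the latch stores $v$, the gate $\mathsf{out}$ stays driven to $v$, regardless of $\mathsf{enable}$. If $\mathsf{enable}$ holds $1$ for $3E$ consecutive ticks of the interval, then three applications of Lemma 15 show that the latch comes to store $v$.

### E.2 On the Clocked Computation

Use two registers of $n'$ latches. The data of the first register is $\Phi$ applied to the second, and the data of the second is the first. The stop gate is the output of the halt latch in the second register.

Let $D$ bound the depth of $\Phi$ with its copy trees, and also the depth of an AND gate followed by a copy tree with $n'$ leaves. Put $E'=(D+10)E$, and use a ring of length $\ell=8E'$ with gates $c_1,\dots,c_\ell$. Through copy trees, the two registers are enabled respectively by
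$$c_{2E'}\wedge\neg c_{4E'}\qquad\text{and}\qquad\neg c_{2E'}\wedge c_{4E'}.$$

Divide the ticks into periods of length $2\ell=16E'$. Eq. (18) and part 3 of Lemma 15 give the following schedule in each period.

| Register | Enables hold $1$ during | Enables, set and reset hold $0$ outside |
|---|---|---|
| First | $[3E',4E'-2]$ | $[E',5E']$ |
| Second | $[11E',12E'-2]$ | $[9E',13E']$ |

Initially, both registers store $0$. The circuit $\Phi$ settles in fewer than $E'$ ticks. Hence the data of each register holds a fixed value throughout the interval in the last column. By the latch analysis, both registers store $x_t$ after tick $13E'$ of period $t$.

The stop gate remains driven to $0$ until the interval $[9E',13E']$ of the first period whose state has halt coordinate $1$. All ticks from the start of that interval through tick $2\ell-1$ are safe. The condition of Lemma 15 at a layer concerns only earlier layers. Induction on layers therefore justifies the schedule through tick $2\ell-1$ of that period, or forever if there is no such period.

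If the halt coordinate never becomes $1$, the ring runs forever and ASMP does not converge.

Otherwise, consider tick $2\ell-1$ of the halting period. The gates $c_1,\dots,c_{4E'}$ hold $0$, as do the enable gates, their copies, and all set and reset gates. Every latch stores its final value, and the stop gate holds $1$. Each gate in this collection is driven to its present value by members of the collection. In particular, the stop gate drives $c_1$ to $0$. These values therefore persist forever.

The remaining gates form an acyclic network. By Lemma 14, each of them is eventually always driven to one value. Part 4 of Theorem 4 shows that ASMP converges. By part 3, the limiting labels of the second register give the halting state.

### E.3 On the Reductions

Fix a polynomial-space machine that always halts and decides a PSPACE-complete language. For a given input, one step of the machine is computed by a polynomial-size circuit. Encode each configuration by its exclusive-or with the initial one, so that the initial state is $0$, and add a halt coordinate and an answer coordinate.

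For part 1, set the halt coordinate only on acceptance. For part 2, set it whenever the machine halts, and let the answer coordinate record acceptance. The queried node is a switch of the output gate of the answer latch in the second register.

Take $r=\varepsilon^{-10}$ and the smallest $m$ allowed by Theorem 4. If $\mu_1>0$, then $N=\Theta(n)$ and the degrees are bounded. If $\mu_1=0$, then $N=O(n^2)$.

The vectors $\mathbf u_g,\mathbf f_g$ can be chosen greedily from $\{\pm1\}^{M'}/\sqrt{M'}$. By Hoeffding's inequality, each choice excludes at most a fraction $2\exp(-M'\varepsilon^8/2)$ of the candidates. Thus a power of four $M'=O(\log n)$ suffices, and exhaustive search takes polynomial time. One further coordinate provides $\mathbf e$. Since $\varrho$ is a positive constant, we may replace $\alpha^2$ in the features, and $\alpha$ in the classifier, by fixed rational approximations. This proves parts 1 and 2, and their bounded-degree versions.

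For the depth bound, let $\Phi$ increment a binary counter and set the halt and answer coordinates on overflow. This circuit has size and depth $O(n')$, so $N=O(n')$ when $\mu_1>0$. The answer latch stores $0$ for $2^{\Omega(n')}$ periods and finally stores $1$. Every period contains at least one layer, which proves part 3. ∎
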